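\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{The Cost of Clock Drift in Long Frames of Crystal-Free Radios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many bits a crystal-free radio loses to clock drift when it must also tolerate timing jitter. We use the zero-error model of Shaviv, \"Ozg\"ur, and Arbabian, with $k$ pulses in $M$ bins. The jitter ratio $\xi>1$ and the drift ratio $1<\gamma\le\infty$ are fixed, $M$ grows, and $k$ is arbitrary. For every irrational $\xi$, we show that the loss is $\min\{\log(M/k),\frac12\log k\}+o(\log M)$ bits per frame, uniformly in $k$. For almost every $\xi$ the error term is $O(\log\log M)$. For irrational $\xi$, the leading term therefore does not depend on the amount of drift, and it peaks at $\frac13\log M$ when $k$ is about $M^{2/3}$. A checksum achieves this loss for every $\xi$, but it is not always optimal. For a set of rational $\xi$ that is dense in $[2,\infty)$, we construct codes that reduce the leading term by a constant factor.
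\end{abstract}

\section{Introduction}

Removing the crystal oscillator makes a radio smaller and cheaper, which is attractive for Internet of Things devices. It also leaves the radio with an inaccurate clock. Shaviv, \"Ozg\"ur, and Arbabian~\cite{soa} model such a radio as sending $k$ pulses in a frame of $M$ bins. Each interval between pulses is stretched by its own unknown factor, the \emph{timing jitter}, whose range has ratio $\xi$. The whole frame is also stretched by a common unknown factor, the \emph{clock drift}, whose range has ratio $\gamma$.

Without jitter, drift can be nearly free. For $k=2$, $M=65$, and $\gamma=7/4$, the codes of~\cite{soa} lose only $0.26$ bits per frame. With both impairments, \cite{soa} treats two pulses. Long frames are set aside there, on the grounds that a transmitter with many pulses can spend two of them to reveal its clock. However, jitter also corrupts these pilot pulses. As we note in Section~\ref{sec:model}, no number of pilots protects the optimal jitter code against drift in a long frame.

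In this paper we ask what drift costs in such frames. Let $\Delta$ be the zero-error capacity with jitter alone minus the zero-error capacity with both impairments, in bits per frame. The first of these capacities is known exactly, so finding $\Delta$ amounts to finding the second. We show that for every fixed irrational $\xi>1$ and every fixed $1<\gamma\le\infty$,
\begin{equation}\label{eq:main}
\Delta=\min\Big\{\log\frac Mk,\ \frac12\log k\Big\}+o(\log M),
\end{equation}
uniformly in $1\le k\le M$. Unless $\xi$ is a Liouville number, the error term improves to $O(\log\log M)$. Thus an arbitrarily small fixed drift has the same leading cost as an unbounded one, and the largest cost over all $k$ is $(\frac13+o(1))\log M$.

Some arithmetic assumption on $\xi$ is necessary. For example, at $\xi=2$ we construct codes whose leading term is at most $0.585$ times the one in~\eqref{eq:main}. A constant-factor saving occurs on a dense set of rationals in $[2,\infty)$, and also at $\xi=3/2$ and $\xi=11/10$. We do not determine the exact constant at these values.

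Optimal codes for jitter alone go back to Yeung, Cai, Ho, and Wagner~\cite{yeung}. The codes that achieve~\eqref{eq:main} are unordered subcodes of the jitter code, in the tradition of Berger~\cite{berger}. The closest construction is that of Ahlswede, Aydinian, Khachatrian, and Tolhuizen~\cite{aakt}, who correct unidirectional errors of limited magnitude by fixing the sum of a word over a spaced alphabet. Sperner theory has also been used to prove the optimality of error-detecting codes for asymmetric channels~\cite{kv}. Our main contributions are the converse and the codes that beat~\eqref{eq:main}. The difficulty in the converse is that a code may use intervals outside the alphabet of the jitter code, and the improved codes show that such intervals can help.

\section{Channel Model}\label{sec:model}

Following~\cite{soa}, an input is a vector $\bx=(x_1,\dots,x_k)$ of positive integers, called \emph{runs}, whose duration $S(\bx)=\sum_ix_i$ is at most $M$. Let $\cX$ be the set of inputs. The output is $Y_i=TZ_ix_i$, $i=1,\dots,k$. After rescaling time, the drift $T$ is an arbitrary real number with $1\le T\le\gamma$, and the jitter factors $Z_i\in[1,\xi]$ are arbitrary.

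Two inputs are \emph{indistinguishable} if they can yield the same output. This happens exactly when there is a real $t>0$ with $1/\gamma\le t\le\gamma$ and
\begin{equation}\label{eq:conf}
\frac t\xi\le\frac{x_i'}{x_i}\le t\xi,\qquad i=1,\dots,k.
\end{equation}
A \emph{zero-error code} is a set of pairwise distinguishable inputs. Let $N_{\xi,\gamma}$ be the largest size of such a code, and put
\[
\Delta=\log\frac{N_{\xi,1}}{N_{\xi,\gamma}}\ge0,\qquad G=\min\Big\{\frac Mk,\sqrt k\Big\},\qquad \Lambda=\ln M .
\]
Here $\log$ has base 2, and the leading term of~\eqref{eq:main} is $\log G$. Throughout, $\xi>1$ and $1<\gamma\le\infty$ are fixed. Asymptotic notation refers to $M\to\infty$ and is uniform in $k$. Implied constants may depend on $\xi$ and $\gamma$, and $\asymp$ denotes equality up to such constants.

Let $f(x)=\lfloor\xi x\rfloor+1$. The \emph{letters} are $l_1=1$ and $l_{j+1}=f(l_j)$, and $\cL$ is the set of all letters. We have
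\begin{equation}\label{eq:ratio}
\xi<l_{j+1}/l_j\le\xi+1/l_j ,
\end{equation}
so the number $J$ of letters not exceeding $M$ is $O(\Lambda)$. By~\cite[Theorem~3]{soa}, which follows~\cite{yeung}, the set $\cA=\cX\cap\cL^k$ is an optimal code for jitter alone. That is, $N_{\xi,1}=|\cA|$.

For an integer $x$ with $l_j\le x<l_{j+1}$, define its \emph{index} $h(x)=j$ and its rounding $\phi(x)=l_j$. Note that $\phi(x)\le x\le\xi\phi(x)$. Let $H(\bx)=\sum_ih(x_i)$. Roundings act on vectors coordinatewise.

To see why pilots fail, take two words that differ in one run, which is $l_j$ in the first and $l_{j+1}$ in the second. If $j$ exceeds a constant, then~\eqref{eq:conf} holds with $t=l_{j+1}/(\xi l_j)$. It continues to hold when any common prefix is added.

A letter $l$ is \emph{resonant} if $\xi l$ is an integer, and $\xi$ is resonant if it has a resonant letter. Resonant values are rational. They are also dense in $(1,\infty)$. Indeed, on an interval containing none of them, each $l_j$ would be constant by induction, contradicting $l_{j+1}/l_j\to\xi$.

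\section{Near-Optimal Codes}

We first estimate the size of the jitter code. We then construct codes for unbounded drift, prove a converse for any drift, and finally treat resonant jitter.

\subsection{Jitter and No Clock Drift}

Assume in this subsection that $G\ge\Lambda^3$, so that $M/k\ge\Lambda^3$ and $k\ge\Lambda^6$. For $\beta>0$ and any positive integer $x$, let
\[
w(x)=\frac{e^{-\beta x}}{Q},\qquad Q=\sum_{l\in\cL}e^{-\beta l}.
\]
On $\cL$, $w$ is a probability distribution whose mean decreases continuously from $\infty$ to $1$ as $\beta$ increases. Choose $\beta$ so that the mean is $M/k$. Put $\sigma=\sqrt{k/Q}$ and $F=e^{\beta M}Q^k$. Every vector of $k$ positive integers has a weight
\begin{equation}\label{eq:W}
W(\bx)=\prod_iw(x_i)=e^{\beta(M-S(\bx))}/F,
\end{equation}
and $W$ is a probability distribution on $\cL^k$.

\begin{lemma}\label{lem:count}
Let $G\ge\Lambda^3$. Then $\beta\to0$, $Q\to\infty$, $Q=O(\Lambda)$, and $\beta M/k\asymp1/Q$. Let $S_n$ be a sum of $n$ independent letters with law $w$, where $k/2\le n\le k$. There is a constant $c$ such that for large $M$:
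\begin{enumerate}
\item[(a)] $\Pr(\beta S_n\in I)=O((1+|I|)/\sigma)$ for every interval $I$ of length $|I|$;
\item[(b)] $\Pr(y-c\le\beta S_n\le y)\ge1/\sigma$ whenever $|y-\beta nM/k|\le\sigma$;
\item[(c)] $e^{-c}F/\sigma\le N_{\xi,1}=O(\Lambda F/\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $M/k\to\infty$, we have $\beta\to0$. By~\eqref{eq:ratio}, consecutive points $\beta l_j$ have ratios in $(\xi,\xi+1]$. Hence
\begin{equation}\label{eq:mom}
Q\asymp\ln(1/\beta),\qquad \sum_j(\beta l_j)^ie^{-\beta l_j}\asymp1\quad(i=1,2,3).
\end{equation}
If $X$ has law $w$, the first three moments of $\beta X$ are therefore of order $1/Q$. The first gives $\beta M/k\asymp1/Q$. Thus $1/\beta=O(M\ln(1/\beta))$, and $Q=O(\Lambda)$. Since $Q\to\infty$, the variance of $\beta X$ has order $1/Q$. Its third absolute central moment is $O(1/Q)$.

For a sum of $n$ i.i.d.\ variables with variance $v$ and third absolute central moment $v_3$, the Berry--Esseen theorem~\cite{feller} states that the distribution function differs from the matching normal one by at most $3v_3/(v^{3/2}\sqrt n)$. For $\beta S_n$ this error is $O(1/\sigma)$, and the standard deviation has order $\sigma\to\infty$. This proves (a). Within distance $2\sigma$ of the mean, the normal density is at least a constant times $1/\sigma$. Taking $c$ large enough proves (b).

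By~\eqref{eq:W}, words with $M-c/\beta\le S\le M$ have weight at most $e^c/F$, so (b) gives the lower bound in (c). Words with $S<M-2\Lambda/\beta$ have weight above $M^2/F$, so $\cL^k$ contains at most $F/M^2$ of them. The other words of $\cA$ each have weight at least $1/F$, and their total weight is $O(\Lambda/\sigma)$ by (a). This gives the upper bound.
\end{proof}

We also use Hoeffding's inequality~\cite{hoeffding}: a sum of $n$ independent $[0,1]$-valued variables differs from its mean by more than $y$ with probability at most $2e^{-2y^2/n}$. Apply it to the variables $\min\{h(X_i),J\}/J$. For any random vector $\bX$ of $k$ independent positive integers, we obtain an interval $I_H$ of length $2J\sqrt{k\Lambda}$ such that
\begin{equation}\label{eq:hoef}
\Pr\big(\bX\in\cX,\ H(\bX)\notin I_H\big)\le2/M^2 .
\end{equation}

\subsection{Jitter and Unbounded Clock Drift ($\gamma=\infty$)}

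Call two vectors \emph{comparable} if one is at least the other in every coordinate.

\begin{lemma}\label{lem:unordered}
Suppose that for each $i$, either $x_i=x_i'$ or $x_i'/x_i\notin[1/\xi,\xi]$. If $\bx$ and $\bx'$ are not comparable, then they are distinguishable for every $\gamma$.
\end{lemma}
\begin{proof}
One ratio exceeds $\xi$, which forces $t>1$ in~\eqref{eq:conf}. Another is below $1/\xi$, which forces $t<1$.
\end{proof}

Distinct comparable words of $\cA$ differ in both $S$ and $H$. We therefore obtain a zero-error code by keeping the words of $\cA$ with a given value of $S$, or those with a given value of $H$. We call these \emph{checksum codes}.

\begin{theorem}\label{thm:ach}
For every $\xi>1$ and $1<\gamma\le\infty$, the largest checksum code gives
\[
\Delta\le\log G+O(\log\log M).
\]
Moreover, $\Delta\le\log(4\xi JM/k)$ for all $1\le k\le M$.
\end{theorem}

To decode, the receiver lists the words of $\cA$ that are consistent with the output. By Lemma~\ref{lem:unordered} they form a chain, so only one has the right checksum. The bound uses the duration when $k\ge M^{2/3}$, and the index sum otherwise.

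\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Let $\bX$ be uniform on $\cA$, and let $R=M-X_2-\dots-X_k$. Given $X_2,\dots,X_k$, the run $X_1$ is uniform on the letters not exceeding $R$. There are at most $J$ of these, and the largest is at least $R/\xi$. By symmetry $\mathbb EX_1\le M/k$, so $\mathbb ER\le\xi JM/k$. Since $0\le M-S(\bX)\le R-1$, Markov's inequality shows that at least half of $\cA$ has its duration in a set of at most $2\xi JM/k$ values. This proves the second claim.

It remains to show that $\Delta\le\frac12\log k+O(\log\Lambda)$ when $G=\sqrt k$. If $G<\Lambda^3$, then $H$ takes at most $kJ=O(\Lambda^7)$ values on $\cA$, which suffices. Otherwise, by~\eqref{eq:W} and~\eqref{eq:hoef}, at most $2F/M^2$ words of $\cA$ have $H\notin I_H$. By Lemma~\ref{lem:count}(c), this is at most half of $\cA$ for large $M$. On the remaining words, $H$ takes $O(\Lambda^{3/2}\sqrt k)$ values.
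\end{proof}

\subsection{Jitter and Any Clock Drift ($\gamma>1$)}

The following converse applies to all zero-error codes, whatever runs they use.

\begin{theorem}\label{thm:conv}
Fix $\xi>1$ and $1<\gamma\le\infty$.
\begin{enumerate}
\item[(a)] If $\xi$ is not resonant, then $\Delta\ge(1-o(1))\log G-O(\log\log M)$.
\item[(b)] If there are $c_0,\alpha>0$ such that $\xi l-\lfloor\xi l\rfloor\ge c_0l^{-\alpha}$ for all $l\in\cL$, then $\Delta\ge\log G-O(\log\log M)$.
\item[(c)] If $\xi$ is resonant, with smallest resonant letter $r_0$, then
\[
\Delta\ge\Big(1-\frac{\xi}{(\xi-1)^2r_0}\Big)\log G-O(\log\log M).
\]
\end{enumerate}
\end{theorem}

Part (a) and Theorem~\ref{thm:ach} give~\eqref{eq:main}. The hypothesis of (b) holds for every irrational that is not a Liouville number. This includes almost every $\xi$ and every algebraic irrational. In (c), $r_0$ is a multiple of the denominator of $\xi$. Hence for each $\xi_0>1$, the coefficient is positive for all but finitely many resonant $\xi\ge\xi_0$.

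The proof rounds each codeword in two ways. The rounding $\phi$ shows that in a large code, most runs are close to letters. A second rounding has slightly narrower cells, which leaves room for the drift to act. Its image is nearly an antichain, and so has small weight.

Let $\delta=\Lambda^{-D}$ for a constant $D\ge2$, and let $\xi'=\xi/(1+\delta)^2$. Take $M$ large enough that $\xi'>1$ and $(1+\delta)^2\le\gamma$. Define $l_1'=1$ and $l_{j+1}'=\lfloor\xi'l_j'\rfloor+1$, and set
\[
\psi(x)=l_j\quad\text{for }l_j'\le x<l_{j+1}' .
\]
The map $\psi$ is nondecreasing and takes values in $\cL$. If $\psi(x)=\psi(x')$, then $1/\xi'\le x'/x\le\xi'$. Let $r$ be the smallest letter with $\lfloor\xi'r\rfloor\ne\lfloor\xi r\rfloor$, and put
\begin{equation}\label{eq:eps}
\varepsilon=\frac{\xi}{\xi-1}\Big(2\delta(J+1)+\frac1{(\xi-1)r}\Big)=\frac{\xi}{(\xi-1)^2r}+O\Big(\frac1\Lambda\Big).
\end{equation}

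\begin{lemma}\label{lem:round}
Suppose $\varepsilon<1$. If $x\le M$ and $\phi(x)=l_j$, then $\psi(x)\in\{l_j,l_{j+1}\}$ and
\begin{equation}\label{eq:convex}
x\ge\varepsilon\,\phi(x)+(1-\varepsilon)\,\psi(x).
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta_j=1-l_j'/l_j$. By induction $\eta_j\ge0$, with equality when $l_j\le r$. Since $\xi-\xi'\le2\xi\delta$,
\[
l_{j+1}-l_{j+1}'\le\xi l_j-\xi'l_j'+1\le\xi(l_j-l_j')+2\xi\delta l_j+1 .
\]
Dividing by $l_{j+1}>\xi l_j$ gives $\eta_{j+1}\le\eta_j+2\delta+1/l_{j+1}$. The reciprocals of the letters above $r$ sum to at most $1/((\xi-1)r)$. Hence $\eta_{j+1}\le\varepsilon(1-1/\xi)$ for $j\le J+1$. Since $l_{j+1}-l_j>(1-1/\xi)l_{j+1}$, it follows that
\[
l_j<\varepsilon l_j+(1-\varepsilon)l_{j+1}\le l_{j+1}'\le l_{j+1},\qquad j\le J+1 .
\]
If $x\le M$ and $\phi(x)=l_j$, then $j\le J$ and $l_j'\le x<l_{j+1}<l_{j+2}'$. So $\psi(x)$ is $l_j$ or $l_{j+1}$. In the first case~\eqref{eq:convex} says $x\ge l_j$. In the second it follows from $x\ge l_{j+1}'$.
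\end{proof}

We also need a version of Sperner's theorem that allows a few exceptional coordinates. Its proof adapts Lubell's random chain argument~\cite{lubell}.

\begin{lemma}\label{lem:lym}
Let $\cF$ be a family of subsets of an $n$-element set, whose sizes lie in $[n/3,2n/3]$ and differ by at most an integer $g$. Suppose each $A\in\cF$ is assigned a set $K(A)$ of at most $\nu$ marked elements of the ground set, where $6g\nu\le n$. Suppose also that whenever $A\subsetneq A'$ are in $\cF$, the set $A'\setminus A$ meets $K(A)\cup K(A')$. Then $\sum_{A\in\cF}\binom n{|A|}^{-1}\le2$.
\end{lemma}
\begin{proof}
Order the ground set uniformly at random. Call $A\in\cF$ \emph{clean} if it is an initial segment, and no element of $K(A)$ is among the last $g$ elements of $A$ or the first $g$ after $A$. The set $A$ is an initial segment with probability $\binom n{|A|}^{-1}$. Given this event, each marked element violates the condition with probability at most $3g/n$. Thus $A$ is clean with probability at least $\frac12\binom n{|A|}^{-1}$. If $A\subsetneq A'$ were both clean, then $A'\setminus A$, which has at most $g$ elements, would avoid both marked sets. So at most one member is clean, and the claim follows by taking expectations.
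\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We will show that if $\varepsilon$ stays below a constant less than $1$, then
\begin{equation}\label{eq:goal}
\Delta\ge(1-\varepsilon)\log G-O(\log\Lambda).
\end{equation}
This implies all three parts. A fixed letter $l$ satisfies $\lfloor\xi'l\rfloor=\lfloor\xi l\rfloor$ for large $M$ if and only if it is not resonant. Taking $D=2$, we get $r\to\infty$ in (a), and $r=r_0$ for large $M$ in (c). Both parts follow from~\eqref{eq:eps}, since (c) is trivial when its coefficient is not positive. For (b), the definition of $r$ gives $c_0r^{-\alpha}\le\xi r-\lfloor\xi r\rfloor<2\xi\delta r$. Taking $D=\alpha+2$ yields $1/r=O(1/\Lambda)$, so $\varepsilon\log G=O(1)$.

Since $\Delta\ge0$, it suffices to prove~\eqref{eq:goal} for $G\ge\Lambda^3/\delta$ and large $M$. Lemma~\ref{lem:count} then applies. Let $\cC$ be a zero-error code.

\emph{Step 1: Combining the roundings.} Both $\phi$ and $\psi$ are injective on $\cC$, by~\eqref{eq:conf} with $t=1$. Let
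\[
\cC'=\{\bx\in\cC:\ S(\phi(\bx))\ge M-2\Lambda/\beta\}.
\]
By~\eqref{eq:W}, $|\cC\setminus\cC'|\le F/M^2$. For $\bx\in\cC'$, the bound $S(\bx)\le M$ and Lemma~\ref{lem:round} give
\begin{equation}\label{eq:excess}
S(\bx)-S(\phi(\bx))\le2\Lambda/\beta,\qquad |S(\psi(\bx))-M|=O(\Lambda/\beta).
\end{equation}
By~\eqref{eq:W} and~\eqref{eq:convex}, every codeword satisfies $W(\phi(\bx))^{\varepsilon}W(\psi(\bx))^{1-\varepsilon}\ge1/F$. Summing and applying H\"older's inequality,
\begin{equation}\label{eq:holder}
|\cC'|\le F\,W(\phi(\cC'))^{\varepsilon}\,W(\psi(\cC'))^{1-\varepsilon}.
\end{equation}
Lemma~\ref{lem:count}(a) gives $W(\phi(\cC'))=O(\Lambda/\sigma)$. It remains to bound $W(\psi(\cC'))$.

\emph{Step 2: Choosing two letters.} Let $u$ be the smallest letter that is at least $\Lambda^2/(\delta\beta G)$, and let $v=f(u)$. Since $\beta G\le\beta M/k\le1$, we have $u\ge1/\delta$. Therefore
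\begin{equation}\label{eq:uv}
v/u\le(1+\delta)\xi,\qquad \beta u\asymp\beta(v-u)\asymp\frac{\Lambda^2}{\delta G}=o(1).
\end{equation}
For $\bx\in\cC'$, mark coordinate $i$ if $\psi(x_i)\in\{u,v\}$ and $x_i\notin[\psi(x_i),(1+\delta)\psi(x_i)]$. We claim that a marked coordinate has $x_i-\phi(x_i)\ge\delta u$. If $x_i>(1+\delta)\psi(x_i)$, this follows from $\psi(x_i)\ge\phi(x_i)$. If $x_i<\psi(x_i)$, then $\psi(x_i)$ is the letter after $\phi(x_i)$, and~\eqref{eq:convex} gives
\[
x_i-\phi(x_i)\ge(1-\varepsilon)(1-1/\xi)u\ge\delta u .
\]
By~\eqref{eq:excess}, each codeword of $\cC'$ has at most $2\Lambda/(\beta\delta u)\le2G/\Lambda$ marks.

\emph{Step 3: The bound within a fiber.} Partition $\cL^k$ into \emph{fibers}, by fixing the set of positions that carry $u$ or $v$ and fixing all the other entries. In a fiber with $n$ such positions, identify a word with the set $A$ of positions that carry $v$. Under $W$, conditionally on the fiber, each of the $n$ positions belongs to $A$ independently with probability $p=w(v)/(w(u)+w(v))$. By~\eqref{eq:uv}, both $w(u)$ and $w(v)$ equal $(1-o(1))/Q$. So $p\to1/2$, and $n$ has mean $(2-o(1))k/Q$.

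Call a word \emph{typical} if $n\ge k/Q$ and $\big||A|-pn\big|\le\sqrt{k\Lambda}$. Recall that $k\ge\Lambda^6$ and $Q=O(\Lambda)$. By Hoeffding's inequality, the atypical words have total weight $O(M^{-2})$. By the same inequality, typical words carry at least half the weight of each fiber with $n\ge k/Q$. Typical words also satisfy $n/3\le|A|\le2n/3$.

Fix a fiber, and let $\cF$ consist of its typical words that lie in $\psi(\cC')$. Call the fiber \emph{active} if $\cF$ is nonempty. Each $A\in\cF$ comes from a unique codeword, whose marks we take as $K(A)$.

Suppose that $A\subsetneq A'$ come from $\bx$ and $\bx'$, and that $A'\setminus A$ contains no mark of either. For $i\notin A'\setminus A$ we have $\psi(x_i)=\psi(x_i')$, so $1/\xi'\le x_i'/x_i\le\xi'$. For $i\in A'\setminus A$ we have
\[
1\le\frac{x_i'}{x_i}\le\frac{(1+\delta)v}{u}\le(1+\delta)^2\xi .
\]
Hence~\eqref{eq:conf} holds with $t=(1+\delta)^2$, for which $t/\xi=1/\xi'$. This contradicts the zero-error property. So $\cF$ satisfies the marking condition of Lemma~\ref{lem:lym}.

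Within the fiber, increasing $|A|$ by one increases the duration by $v-u$. By~\eqref{eq:excess} and~\eqref{eq:uv}, the largest difference of sizes in $\cF$ is $g=O(\delta G/\Lambda)$. With $\nu=2G/\Lambda$ and $G^2\le k$, we get $g\nu=O(k/\Lambda^2)=o(n)$ in an active fiber. Lemma~\ref{lem:lym} therefore applies. Each value of $|A|$ has conditional probability $O(n^{-1/2})$, shared equally among the $\binom n{|A|}$ sets of that size. So the conditional probability of $\cF$ is $O(n^{-1/2})=O(\sqrt{\Lambda/k})$.

\emph{Step 4: Summing over fibers.} By~\eqref{eq:excess} and~\eqref{eq:uv}, every typical word in an active fiber satisfies
\[
\beta|S-M|=O\big(\Lambda+\beta u\sqrt{k\Lambda}\big)=O\Big(\frac{\Lambda^{5/2}\sqrt k}{\delta G}\Big).
\]
By Lemma~\ref{lem:count}(a), these words have total weight $O(\Lambda^{5/2}\sqrt k/(\delta G\sigma))$. The active fibers have at most twice this weight. Multiplying by the bound of Step~3 and adding the atypical words, we get
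\[
W(\psi(\cC'))=O\Big(\frac{\Lambda^3}{\delta G\sigma}\Big),
\]
where $G\sigma\le M$ absorbs the term $O(M^{-2})$. Now~\eqref{eq:holder} gives
\[
|\cC|=O\Big(\frac F\sigma\cdot\frac{\Lambda^3}{\delta\,G^{1-\varepsilon}}\Big).
\]
Comparing with $N_{\xi,1}\ge e^{-c}F/\sigma$ proves~\eqref{eq:goal}.
\end{proof}

\subsection{Resonant Jitter and Unbounded Clock Drift ($\gamma=\infty$)}

Suppose that $l_s$ is a resonant letter. Define a second alphabet $\cB=\{b_0,b_1,\dots\}$ by $b_0=\xi l_s$ and $b_{n+1}=f(b_n)$. Since $f$ is strictly increasing on the integers, $l_{s+n}<b_n<l_{s+n+1}$ for all $n$.

Any sequence with $y_{n+1}=f(y_n)$ satisfies $0<y_{n+1}-\xi y_n\le1$. Summing a geometric series, as Odlyzko and Wilf~\cite{ow} do for the ceiling map, gives
\begin{equation}\label{eq:orbit}
y_n<\lim_{i\to\infty}\frac{y_{n+i}}{\xi^i}\le y_n+\frac1{\xi-1}.
\end{equation}
In particular, $\rho=\lim_nb_n/l_{s+n}$ exists and lies in $[1,\xi]$. Define
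\begin{equation}\label{eq:kappa}
\kappa=\max_{y>0}\sum_{n\in\mathbb Z}\big(e^{-y\xi^n}-e^{-\rho y\xi^n}\big),\qquad\lambda=\frac{s-1+\kappa}{s}.
\end{equation}
The maximum exists because the sum is continuous in $y$ and is unchanged by $y\mapsto\xi y$.

\begin{theorem}\label{thm:res}
If $l_s$ is a resonant letter, then for every $1<\gamma\le\infty$,
\[
\Delta\le(\lambda+o(1))\log G+O(\log\log M).
\]
We have $\lambda<1$ if $l_{s+n+1}-b_n\ge1/(\xi-1)$ for some $n\ge0$. In particular, $\lambda<1$ for every resonant $\xi\ge2$.
\end{theorem}

The idea is to keep many checksum values, and to announce the value through the position of one short block written in the alphabet $\cB$. Every other block must contain a run of at most $l_s$ bins. This arrangement is borrowed from the tribes function of Ben-Or and Linial~\cite{bl}. Because $b_0/l_s$ equals $\xi$, words with different announcements can be confused only if their drifts are equal, and the checksum excludes that case.

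By Theorem~\ref{thm:ach}, we may assume $G\ge\Lambda^5$. Put
\[
m=\lceil G\Lambda^2\rceil,\qquad \theta=\sum_{j\le s}w(l_j)=\frac{s-o(1)}Q,\qquad d=\Big\lceil\frac{\ln(4m)}\theta\Big\rceil .
\]
Then $d=O(\Lambda Q)$ and $md=O(G\Lambda^4)=o(k)$. Split the first $md$ coordinates into blocks $E_1,\dots,E_m$ of size $d$. Let $P$ be the product distribution with marginal $w/w(\cB)$ on $\cB$ in block $E_1$, and marginal $w$ on $\cL$ elsewhere. Let $I_H$ be the interval in~\eqref{eq:hoef} for $P$. For $a=1,\dots,m$, let $\cD_a$ consist of the vectors $\bx$ such that:
\begin{enumerate}
\item the runs in $E_a$ belong to $\cB$, and all other runs belong to $\cL$;
\item every block other than $E_a$ contains a run that is at most $l_s$;
\item $M-c/\beta\le S(\bx)\le M$ and $H(\bx)\in I_H$.
\end{enumerate}
These sets are disjoint. The code is
\begin{equation}\label{eq:code}
\cC=\bigcup_{a=1}^m\big\{\bx\in\cD_a:\ H(\bx)\equiv\tau+a(2d+1)\pmod{m(2d+1)}\big\},
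\end{equation}
where $\tau\in\{0,\dots,2d\}$ is chosen to maximize its size.

\begin{proof}[Proof of Theorem~\ref{thm:res}]
We first show that $\cC$ is zero-error for large $M$. Let $\bx,\bx'$ be distinct codewords in the same $\cD_a$. The index $h$ is strictly increasing on $\cL$ and on $\cB$, and $|h(x)-h(x')|\le|x-x'|$. If the words were comparable, condition 3 would give
\[
0<|H(\bx)-H(\bx')|\le\min\big\{c/\beta,\ 2J\sqrt{k\Lambda}\big\}=O(G\Lambda^{3/2}).
\]
This is less than $m$ for large $M$, which contradicts~\eqref{eq:code}. Distinct elements of $\cL$, or of $\cB$, differ by a factor greater than $\xi$. So the words are distinguishable by Lemma~\ref{lem:unordered}.

Next let $\bx\in\cD_a$ and $\bx'\in\cD_{a'}$ be codewords with $a\ne a'$, and suppose that~\eqref{eq:conf} holds. Some $i\in E_a$ has $x_i'\le l_s$ and $x_i\ge\xi l_s$, which forces $t\le1$. Likewise, some coordinate in $E_{a'}$ forces $t\ge1$. Hence $t=1$, and all ratios lie in $[1/\xi,\xi]$. Outside $E_a\cup E_{a'}$ both words use letters, so they agree there. In each of the other $2d$ coordinates, their indices differ by at most one. Thus $|H(\bx)-H(\bx')|\le2d$. But by~\eqref{eq:code} this difference is a nonzero multiple of $2d+1$, a contradiction.

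We now count the codewords. Exchanging $E_1$ and $E_a$ is a bijection from $\cD_1$ to $\cD_a$ that preserves $H$. Averaging over $\tau$ gives $|\cC|\ge|\cD_1|/(2d+1)$.

By~\eqref{eq:orbit}, there is $K_0>0$ with $l_{s+n}=K_0\xi^n+O(1)$ and $b_n=\rho K_0\xi^n+O(1)$. Dropping these $O(1)$ terms changes the last sum below by $O(\beta\ln(1/\beta))=o(1)$. The terms in~\eqref{eq:kappa} are nonnegative, so
\begin{equation}\label{eq:wB}
0\le Q\big(1-w(\cB)\big)=\sum_{j<s}e^{-\beta l_j}+\sum_{n\ge0}\big(e^{-\beta l_{s+n}}-e^{-\beta b_n}\big)\le s-1+\kappa+o(1).
\end{equation}
In particular, $w(\cB)\to1$.

Let $\bX$ have law $P$. Condition 2 fails with probability at most $me^{-\theta d}\le1/4$. The upper bounds on the sums in~\eqref{eq:mom} also hold for $\cB$. Hence $V=\beta(X_1+\dots+X_{md})$ has mean $\beta mdM/k+O(d/Q)$ and variance $O(md/Q)$. Here $d/Q=o(\sigma)$ and $md/Q=o(\sigma^2)$. By Chebyshev's inequality, with probability at least $3/4-o(1)$, condition 2 holds and $|V-\beta mdM/k|\le\sigma$.

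Condition on any such values of the first $md$ runs. Lemma~\ref{lem:count}(b), with $n=k-md$ and $y=\beta M-V$, shows that the duration requirement in condition 3 holds with probability at least $1/\sigma$. Together with~\eqref{eq:hoef}, this gives $P(\cD_1)\ge1/(2\sigma)$ for large $M$. Each word of $\cD_1$ has probability $W(\bx)/w(\cB)^d\le e^c/(Fw(\cB)^d)$. Therefore
\[
|\cC|\ge\frac{e^{-c}F\,w(\cB)^d}{2\sigma(2d+1)} .
\]
By Lemma~\ref{lem:count}(c) and~\eqref{eq:wB},
\[
\Delta\le d\log\frac1{w(\cB)}+O(\log\Lambda)\le(\lambda+o(1))\log(4m)+O(\log\Lambda),
\]
which is the stated bound.

Finally, suppose that $l_{s+n+1}-b_n\ge1/(\xi-1)$. Then~\eqref{eq:orbit} gives
\[
\lim_i\frac{b_{n+i}}{\xi^i}\le l_{s+n+1}<\xi\lim_i\frac{l_{s+n+i}}{\xi^i},
\]
so $\rho<\xi$. The sum in~\eqref{eq:kappa} is strictly increasing in $\rho$, and it telescopes to $1$ at $\rho=\xi$. Hence $\kappa<1$ and $\lambda<1$. If $\xi\ge2$, the condition holds with $n=0$, because $l_{s+1}-b_0=1$.
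\end{proof}

\section{Numerical Results}

We evaluate the coefficient of $\log G$ for several jitter ratios. Poisson summation in~\eqref{eq:kappa} gives
\[
\kappa\le\frac{\ln\rho}{\ln\xi}+\frac4{\ln\xi}\sum_{j\ge1}\Big|\Gamma\Big(\frac{2\pi \mathrm{i}j}{\ln\xi}\Big)\Big|,\qquad|\Gamma(\mathrm{i}y)|^2=\frac{\pi}{y\sinh\pi y}.
\]
The second term is below $5\cdot10^{-4}$ for $\xi=3$, and below $4\cdot10^{-6}$ for $\xi=2$ and $\xi=3/2$.

For $\xi=2$ we have $s=1$, $l_j=2^j-1$, and $b_n=3\cdot2^n-1$. Thus $\rho=3/2$ and $\lambda<0.585$. The largest cost over all $k$ is then at most $(0.195+o(1))\log M$, while it is $(\frac13+o(1))\log M$ at every irrational $\xi$, however close to $2$.

For $\xi=3$ we have $s=1$ and $\rho=7/3$, so $\lambda<0.772$. Theorem~\ref{thm:conv}(c) gives a lower coefficient of $1/4$.

For $\xi=3/2$ we take $s=2$, and find $l_{10}=92$ and $b_8=107$. By~\eqref{eq:orbit}, $\rho\le109/92$, so $\lambda<0.71$. For $\xi=11/10$ we take $s=10$, and find $l_{33}-b_{22}=139-129=10$. Hence $\lambda<1$ here as well.

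\section{Conclusion}

For every fixed irrational jitter ratio and every fixed drift ratio above one, we determined the cost of clock drift to within $o(\log M)$ bits, for any number of pulses. To this accuracy a single checksum is optimal, and the appropriate checksum changes at $k\approx M^{2/3}$. At many rational jitter ratios, codes that leave the jitter alphabet do better by a constant factor. These comparisons are asymptotic, and we have not optimized the constants for short frames.

The exact coefficient for resonant $\xi$ remains open. Our converse is vacuous when $r_0\le\xi/(\xi-1)^2$, which includes $\xi=2$, $3/2$, and $11/10$. We also do not know whether every rational $\xi>1$ is resonant. This last question is close to the approximate multiplication problem of Lagarias and Sloane~\cite{ls}.

\end{document}
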